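# The Exact Complexity of Generally Smooth Federated Optimization under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyak–Łojasiewicz (PŁ) condition is the usual substitute for strong convexity in non-convex learning. For $(L_0,L_1)$-smooth federated problems that satisfy it, Demidovich et al. (2025) showed that $O\big(L_1^2\delta_0/\mu+(L_0/\mu)\ln(\delta_0/\varepsilon)\big)$ passes over the data suffice, where $\delta_0$ is the initial gap. We prove that the optimal number is
$$\Theta\Big(L_1\sqrt{\delta_0/\mu}+(L_0/\mu)\ln(\delta_0/\varepsilon)\Big).$$
The lower bound holds for all randomized algorithms, with any number of local steps and any rule for selecting clients.

Our main result concerns the distance $R$ from the starting point to the solution. Strongly convex $(L_0,L_1)$-smooth problems have complexity polynomial in $L_1R$. We show that PŁ problems require $e^{(1/2-\theta)L_1R}$ steps, up to a constant, for every fixed $\theta>0$. This holds with a constant condition number, a unique minimizer, and dimension $O((L_1R)^3)$. The exponent $1/2$ is optimal. We also determine the communication complexity when only the clients' losses are assumed to be $(L_0,L_1)$-smooth.

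## 1 Introduction

Classical linear convergence results rest on strong convexity and smoothness, and neural networks satisfy neither. Each assumption has a standard relaxation. Strong convexity is replaced by the PŁ condition (Polyak, 1963). Smoothness is replaced by $(L_0,L_1)$-smoothness (Zhang et al., 2020), under which the curvature may be as large as $L_0+L_1\|\nabla f\|$.

Either relaxation alone keeps the problem tractable. Let $\kappa=L_0/\mu$, and let $R$ be the distance from the starting point to the solution. Gradient descent minimizes a smooth PŁ function in $O(\kappa\ln(L_0R^2/\varepsilon))$ steps. Clipped gradient descent minimizes a strongly convex $(L_0,L_1)$-smooth function in a number of steps polynomial in $\kappa$, $L_1R$ and the logarithm of the accuracy (Gorbunov et al., 2025).

Demidovich et al. (2025) combined the two relaxations in Federated Learning (FL). Their methods use local steps, Random Reshuffling and partial participation, and their bounds do not depend on the heterogeneity of the data. These bounds have two unsatisfying features. They show no gain from any of the three techniques. They are also polynomial in the initial gap $\delta_0$, which can be of order $(L_0/L_1^2)e^{L_1R}$. Such hidden exponential factors appeared in the early convex theory too, where they turned out to be artifacts of the analysis.

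We therefore ask: *what is the true complexity of generally smooth federated optimization under the PŁ condition, and can any method avoid the exponential factor?* We determine the complexity and show that the factor cannot be avoided.

### 1.1 Our contributions

- **An exponential separation from strong convexity.** Every algorithm needs $\Omega(\sqrt\kappa\,e^{(1/2-\theta)L_1R})$ passes over the data (Theorem 3). For a single function, the dimension is only $O((L_1R)^3)$. Thus no black-box method is polynomial in the dimension, $\kappa$, $L_1R$ and $\ln(1/\varepsilon)$. Clipping attains the exponent $1/2$.

- **The exact complexity in terms of the initial gap.** We determine, up to absolute constants, the optimal numbers of oracle calls, client participations and communication rounds, for every cohort size (Theorems 1 and 2). The correct $L_1$-term is the square root of the one obtained by Demidovich et al. (2025).

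- **Optimality of clipping once per pass.** Among guarantees that do not depend on heterogeneity, local steps, reshuffling, variance reduction and adaptive client selection save at most a constant factor. This holds for every $L_1>0$, and also for general non-convex problems (Corollary 3).

- **The complexity without an assumption on the average.** Averaging does not preserve $(L_0,L_1)$-smoothness. If only the clients' losses have this property, the $L_1$-term is squared and heterogeneity enters the condition number. We prove matching bounds for this case as well (Theorem 4).

### 1.2 Preliminaries

There are $M$ clients, each holding $N$ data points. The problem is
$$\min_{x\in\mathbb R^d}f(x),\qquad f=\frac1M\sum_{m=1}^Mf_m,\qquad f_m=\frac1N\sum_{j=1}^Nf_{mj}.\tag{1}$$

An *algorithm* starts at the origin and works in rounds. In each round it selects a cohort of clients. Each selected client makes at most $K$ adaptive *oracle calls*, each returning the value and gradient of one of its functions $f_{mj}$ at an arbitrary point. All answers are then shared with everyone. Selecting one client in one round counts as one *participation*. At the end, the algorithm outputs an arbitrary point.

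All choices may be randomized and may use all the information available. Memory, message sizes and computation are unrestricted, and $K$ is any finite number. A *pass* consists of $M$ participations and $MN$ oracle calls. An *$\varepsilon$-solution* is a point with $f(x)-f^\star\le\varepsilon$. The complexity of a class is the least budget that yields an $\varepsilon$-solution with probability at least $1/2$ on every instance.

### 1.3 Related Work

**Generalized smoothness.** Chen et al. (2023) formulated the symmetric condition used here. For convex functions, Gorbunov et al. (2025) and Vankov et al. (2025) proved bounds free of exponential factors, and Rudomanov et al. (2026) studied convex finite sums. Liang and Luo (2026) showed that $(L_0,L_1)$-smoothness of the components alone gives no finite dimension-free complexity for non-convex sums. Theorem 4 additionally bounds the heterogeneity. Its upper bound uses the fact that the curvature is controlled by the function value, as in Alimisis et al. (2025). Our upper bounds are short descent arguments, and our main contribution is the lower bounds.

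**The PŁ condition.** For smooth functions, Yue et al. (2023) proved the lower bound $\Omega(\kappa\ln(\delta_0/\varepsilon))$ using a chain with geometrically shrinking links. Appendix C is a variant of their construction. Smooth PŁ finite sums were studied by Li et al. (2021), Bai et al. (2024) and Peng et al. (2026). We are not aware of an earlier lower bound for PŁ functions that grows with $L_1$.

**Lower-bound techniques.** Chains of random hidden directions come from Woodworth and Srebro (2016) and Carmon et al. (2020). Arjevani and Shamir (2015) split a chain between clients, and links with random owners appear, for example, in Zhou (2026). Hiding a long descending path in a background that slopes toward its beginning goes back to Aldous (1983) and Vavasis (1993); see also Hubáček and Yogev (2017). Our valley differs in that it must satisfy the PŁ inequality everywhere, keep its curvature proportional to its gradient, and end next to the starting point.

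## 2 The method

The three methods of Demidovich et al. (2025) share the following template.

> **Algorithm 1: one clipped jump per pass**
>
> For $t=0,1,\dots$:
> 1. In one pass, form a vector $g_t$ with $\|g_t-\nabla f(x_t)\|\le\frac12\|\nabla f(x_t)\|$.
> 2. Set $a_t=L_0+L_1\|\nabla f(x_t)\|$.
> 3. Set $x_{t+1}=x_t-g_t/(8a_t)$.

The choice $g_t=\nabla f(x_t)$ suffices for all our complexity statements. The pseudogradients of Clip-LocalGDJ, CLERR and Clipped RR-CLI tend to $\nabla f(x_t)$ as the inner stepsizes tend to zero. Hence they also satisfy the inequality in line 1 at non-stationary points, once these stepsizes are small enough.

## 3 Assumptions

We use Assumptions 1, 3 and 4 of Demidovich et al. (2025).

**Assumption 1.** The functions $f$, $f_m$ and $f_{mj}$ have finite infima $f^\star$, $f_m^\star$ and $f_{mj}^\star$, and $f(0)-f^\star\le\delta_0$.

**Assumption 2** (Symmetric $(L_0,L_1)$-smoothness)**.** Every function $h$ among $f$, $f_m$, $f_{mj}$ satisfies
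$$\|\nabla h(x)-\nabla h(y)\|\le\Big(L_0+L_1\sup_{u\in[x,y]}\|\nabla h(u)\|\Big)\|x-y\|\qquad\text{for all }x,y.$$

**Assumption 3** (PŁ condition)**.** For all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$.

Throughout, $L_1>0$, and we put
$$\kappa=L_0/\mu,\qquad\rho=L_1\sqrt{\delta_0/\mu}.$$

## 4 Theoretical complexity bounds

We begin with the upper bound, which is proved in Appendix A.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\varepsilon<\delta_0$. The iterate $x_t$ of Algorithm 1 is an $\varepsilon$-solution whenever $t\ge36\rho+13\kappa\ln(\delta_0/\varepsilon)$.*

**Corollary 1.** *Suppose that a minimizer lies within distance $R$ of the origin, $L_1R\ge2\ln\kappa\ge0$, and $\varepsilon\le L_0/L_1^2$. Then Algorithm 1 needs*
$$O\Big(\sqrt\kappa\,e^{L_1R/2}+\kappa\ln\frac{L_0}{L_1^2\varepsilon}\Big)\ \text{ passes.}$$

We say that a class of instances *requires $\mathcal T$ passes* if each of the following algorithms fails, with probability at least $3/4$, to output an $\varepsilon$-solution on some instance of the class:

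- (a) any algorithm making at most $MN\mathcal T$ oracle calls;
- (b) for $M\ge2$, any algorithm using at most $M\mathcal T$ participations, whatever the value of $K$.

The next two theorems are proved in Appendices B–E.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $M,N\ge1$, $\kappa\ge1/c$ and $\varepsilon\le c\delta_0$. The instances satisfying Assumptions 1–3 require $c\,\big(\rho+\kappa\ln(\delta_0/\varepsilon)\big)$ passes.*

**Corollary 2.** *In this range, the optimal number of oracle calls is $\Theta\big(MN(\rho+\kappa\ln(\delta_0/\varepsilon))\big)$. For $M\ge2$, $K\ge N$ and cohorts of size at most $C\le M$, the optimal number of rounds is*
$$\Theta\bigg(\frac MC\Big(L_1\sqrt{\frac{\delta_0}{\mu}}+\frac{L_0}{\mu}\ln\frac{\delta_0}{\varepsilon}\Big)\bigg).$$

The condition $L_1>0$ is needed. For $L_1=0$, PAGE uses only $O\big((MN+\sqrt{MN}\,\kappa)\ln(\delta_0/\varepsilon)\big)$ calls (Li et al., 2021).

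**Corollary 3.** *Let only Assumptions 1 and 2 hold, and let $L_0\delta_0/\varepsilon^2$ exceed an absolute constant. Finding a point with $\|\nabla f(x)\|\le\varepsilon$ takes $\Theta(L_0\delta_0/\varepsilon^2+L_1\delta_0/\varepsilon)$ passes, in both senses (a) and (b).*

Thus the general non-convex rates of Demidovich et al. (2025) are minimax optimal in this class. We now state our main result.

**Theorem 3.** *For every $\theta\in(0,1/8]$ there is $c=c(\theta)>0$ such that the following holds for all $M,N\ge1$, $\kappa\ge1/c$, $L_1R\ge2\ln\kappa$ and $\varepsilon\le L_0/L_1^2$. Consider the instances that satisfy Assumptions 1–3 for some $\delta_0$ and have a unique minimizer, located within distance $R$ of the origin. They require*
$$c\,\sqrt\kappa\;e^{(1/2-\theta)L_1R}\ \text{ passes.}$$
*Dimension $O_\theta\big((L_1R)^2(L_1R+\ln(MNK))\big)$ suffices.*

By Corollary 1, the exponent $1/2$ cannot be increased. The case $M=N=K=1$ deserves a separate statement.

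**Corollary 4.** *Let $\mu=L_1=1$, let $L_0$ be a sufficiently large absolute constant, and let $R\ge2\ln L_0$. Consider $(L_0,L_1)$-smooth PŁ functions in dimension $O(R^3)$ whose unique minimizer has norm at most $R$. Every randomized algorithm needs $\Omega(e^{3R/8})$ oracle calls to minimize them to accuracy $1$.*

The lower-bound proofs use only that an oracle answer is determined by the function near the query point. They therefore also apply to methods that use higher derivatives wherever these exist.

The hard function in Theorem 3 is a winding valley of length $T\asymp\rho$ and slope $1/T$, cut into a background that slopes the other way. On the valley floor the permitted curvature is about $1/T$. With that curvature, a wall of height $1$ would need thickness $\sqrt T$. Generalized smoothness lets the wall steepen exponentially, so thickness $\ln T$ suffices. Membership in the valley then depends only on its last $O(\ln^2T)$ turns, and coordinates can be reused. At its far end, the valley drains into a deep well that leads back to a minimizer at distance $O(\ln T)$ from the origin, in a hidden direction.

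Finally, we remove the requirement that the average $f$ be $(L_0,L_1)$-smooth. The proof is in Appendix F.

**Theorem 4.** *Let $N=1$, let $M$ be a multiple of $4$, and allow full participation. Let Assumptions 1 and 3 hold, let Assumption 2 hold only for $f_1,\dots,f_M$, and let $f^\star-\frac1M\sum_mf_m^\star\le\Delta^\star$. For $\kappa\ge1/c$ and $\varepsilon\le c\delta_0$, where $c>0$ is an absolute constant, the optimal number of rounds is, for every $K$,*
$$\Theta\Big(\frac{L_1^2\delta_0}{\mu}+\frac{L_0+L_1^2\Delta^\star}{\mu}\ln\frac{\delta_0}{\varepsilon}\Big).$$

For $\Delta^\star=0$ this is exactly the rate of Demidovich et al. (2025).

## 5 Discussion

Under standard smoothness, replacing strong convexity by the PŁ condition costs a factor of $\sqrt\kappa$. Under generalized smoothness, the cost is exponential in $L_1R$. A theory that explains fast training through generalized smoothness therefore needs either a small initial gap or more structure than the PŁ inequality provides.

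Three questions remain open.

1. For $MN>1$, the instances behind Theorems 2 and 3 have large $\Delta^\star$. The factors $M$ and $MN$ are thus optimal among bounds independent of $\Delta^\star$, and we do not determine them for small $\Delta^\star$. Corollary 4 is unaffected.
2. We determine the exponent in $L_1R$, but not the factors of lower order.
3. Demidovich et al. (2025) also consider a stronger, asymmetric condition. It implies $f(0)-f^\star\le L_0R^2/2$, so Theorem 3 fails under it. We do not know whether the term $\rho$ remains necessary there.

---

## A Implications of generalized smoothness

**Lemma 1** (Chen et al., 2023, Proposition 3.2)**.** *If $h$ is $(L_0,L_1)$-smooth, then for all $x,y$,*
$$h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\tfrac12\big(L_0+L_1\|\nabla h(x)\|\big)e^{L_1\|y-x\|}\|y-x\|^2 .$$

The functions constructed below have locally Lipschitz gradients and are $C^2$ outside finitely many hypersurfaces. For such a function, the bound $\|\nabla^2h\|\le L_0+L_1\|\nabla h\|$ outside these hypersurfaces implies $(L_0,L_1)$-smoothness. To see this, integrate along almost every translate of $[x,y]$ and pass to the limit.

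*Proof of Theorem 1.* Put $G=\|\nabla f(x_t)\|$ and $e_t=f(x_t)-f^\star$. We have $\langle\nabla f(x_t),g_t\rangle\ge G^2/2$, $\|g_t\|\le3G/2$ and $L_1\|x_{t+1}-x_t\|\le3/16$. Lemma 1 gives
$$e_t-e_{t+1}\ge\Big(\frac1{16}-\frac{9e^{3/16}}{512}\Big)\frac{G^2}{a_t}\ge\frac{G^2}{25a_t}.\tag{2}$$
The right-hand side increases with $G$, and $G\ge\sqrt{2\mu e_t}$. Hence $e_t-e_{t+1}\ge1/\Psi'(e_t)$, where
$$\Psi(u)=\frac{25}{2\mu}\Big(L_0\ln u+2L_1\sqrt{2\mu u}\Big).$$
Since $\Psi$ is concave, $\Psi(e_t)$ drops by at least $1$ per step. If $e_t>\varepsilon$, then $t<\Psi(\delta_0)-\Psi(\varepsilon)\le13\kappa\ln(\delta_0/\varepsilon)+36\rho$. ∎

*Proof of Corollary 1.* Along a unit-speed segment leaving a minimizer, the gradient norm $G$ satisfies $G(0)=0$ and $G'\le L_0+L_1G$ almost everywhere. Therefore $G(s)\le(L_0/L_1)e^{L_1s}$, and we may take $\delta_0=(L_0/L_1^2)e^{L_1R}$. Apply Theorem 1. The resulting term $\kappa L_1R$ is $O(\sqrt\kappa e^{L_1R/2})$, because $\sqrt\kappa\le e^{L_1R/4}$. ∎

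## B Hidden chains

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations up to constant factors. Fix a smooth non-increasing function $\chi$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$.

Let $v$ be uniform on the unit sphere of $\mathbb R^k$. For every point $u$ and all $0<s<A$,
$$\mathbb P(\|u-Av\|\le s)\le e^{-k(1-s^2/A^2)/2}.\tag{3}$$
Indeed, the event implies $u\neq0$ and $\langle v,u/\|u\|\rangle\ge\sqrt{1-s^2/A^2}$. A cap $\{\langle v,e\rangle\ge t\}$, with $\|e\|=1$, has measure at most $e^{-kt^2/2}$ (Ball, 1997, Lemma 2.2).

Each construction uses independent random variables $\xi_1,\dots,\xi_J$, called *secrets*. The secret $\xi_j$ determines a closed set $U_j$ such that $\mathbb P(u\in U_j)\le q$ for every fixed point $u$. Let $V_j$ be the complement of $U_j\cup\dots\cup U_J$.

### B.1 The ideal run

Suppose that each index $j\le J$ has a set of *owners* among the components of (1), chosen independently of the secrets. Suppose also that:

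> (∗) On $V_j$, each component coincides with a function determined by the owners, by $\xi_1,\dots,\xi_{j-1}$ and, only if that component owns $j$, by $\xi_j$.

We define the *ideal run* of an algorithm as follows. A public level starts at $1$, and each selected client begins the round at the public level. A call made at level $j\le J$ is answered using the function in (∗). If the queried component owns $j$, the call is a *discovery*, and the client's level becomes $j+1$. After the round, the public level becomes the largest level reached.

**Lemma 2.** *If the algorithm makes at most $\mathcal N$ calls, then*
$$\mathbb P(\text{output}\in U_J)\le\mathbb P(\text{the ideal run reaches level }J+1)+(\mathcal N+1)Jq.$$

*Proof.* Label each potential call by its round, its client, and its position among that client's calls. Fix a label and an index $i\le J$. Consider the event that, in the ideal run, this call is made at a level at most $i$. This event, and the query point on it, are determined by the algorithm's coins, the owners and $\xi_1,\dots,\xi_{i-1}$. Conditionally on the event, the point therefore lies in $U_i$ with probability at most $q$. The same holds for the output.

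Summing over labels and indices, the probability of any such hit is at most $(\mathcal N+1)Jq$. Suppose that there is no hit and that level $J+1$ is not reached. Then every call at level $j$ lies in the open set $V_j$. Hence the real and ideal runs agree, and the output is outside $U_J$. ∎

### B.2 Distributing a chain

A random function $\phi$ is a *hidden chain* if there are functions $\phi_1,\dots,\phi_J=\phi$ such that:

- $\phi_j$ is determined by $\xi_1,\dots,\xi_j$;
- $\phi_j=\phi$ on $V_j$;
- the values and the first two derivatives of all $\phi_j$ are bounded by a deterministic number.

**Lemma 3.** *Let $L_0\ge2\mu$ and $J\ge30$. Let $h=Q+\phi$, where $\phi$ is a hidden chain and $Q\ge0$ is a deterministic $L_0$-smooth function with $\|\nabla Q\|^2\ge4\mu Q$. Suppose that every realization of $h$ is $(L_0,L_1)$-smooth, is $\mu$-PŁ with minimum value $0$, and exceeds $\varepsilon$ outside $U_J$.*

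*Then there is a random instance of (1), with one additional coordinate, that satisfies Assumptions 1–3. Its initial gap is $h(0)$, and its set of minimizers is $\arg\min h\times\{0\}$. An algorithm of type (a) or (b) with $\mathcal T=J/10$ and at most $\mathcal N$ calls outputs an $\varepsilon$-solution with probability at most $1/20+(\mathcal N+1)Jq$.*

*Proof.* **The instance.** Number the components $i=1,\dots,n$, where $n=MN$. Draw owners $i_1,\dots,i_J$ independently and uniformly, and put $\phi_0=0$. For a large number $\Lambda$, let $w_1=-3n(n-1)\Lambda$ and $w_i=3n\Lambda$ for $i>1$. Define component $i$ as
$$Q(u)+\chi\Big(\frac{|w|}{\Lambda}-1\Big)\,n\!\sum_{j:\,i_j=i}\big(\phi_j(u)-\phi_{j-1}(u)\big)+\frac{L_0}2(w-w_i)^2 .$$
It is bounded below. On $V_j$ all increments with index greater than $j$ vanish, so (∗) holds.

**The assumptions.** Here $O(1)$ means bounded independently of $\Lambda\ge1$. The middle term and its first two derivatives are $O(1)$.

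Consider the average over a non-empty proper subset of the components. The mean of its shifts $w_i$ has absolute value at least $3\Lambda$. For $|w|>2\Lambda$, its Hessian has norm at most $L_0$. For $|w|\le2\Lambda$, its Hessian is $O(1)$ and its gradient has norm at least $L_0\Lambda-O(1)$. Since $L_1>0$, this average is $(L_0,L_1)$-smooth for large $\Lambda$.

Up to an additive constant, the full average is
$$f=Q+\chi(|w|/\Lambda-1)\phi+L_0w^2/2.$$
For $|w|\le\Lambda$ it equals $h+L_0w^2/2$, which has the required properties. For $|w|\ge\Lambda$ its Hessian is $O(1)$, and
$$f=Q+\tfrac12L_0w^2+O(1),\qquad\|\nabla f\|^2\ge2\mu Q+0.9L_0^2w^2-O(1).$$
For large $\Lambda$, this gives smoothness, the PŁ inequality, and $f>\varepsilon$ in that region. In particular, every $\varepsilon$-solution has $u\in U_J$.

**Oracle calls.** Fix the coins and the secrets, and order the calls by round, client and time. Suppose that the ideal run reaches level $J+1$. The positions of its $J$ discoveries determine $(i_1,\dots,i_J)$, since one can replay the run and read off the component queried at each discovery. For $\mathcal N\le nJ/10$, the probability of reaching level $J+1$ is therefore at most
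$$\binom{\mathcal N}{J}n^{-J}\le(e/10)^J.$$

**Participations.** Also fix the index of each owner within its client. The $J$ owning clients remain independent and uniform. The number of discoveries made in each participation determines these clients, again by replaying the run.

Let $\mathcal P\le MJ/10$ be the budget of participations, and let $p=3/(2M)\le3/4$. The probability of reaching level $J+1$ is at most
$$\binom{\mathcal P+J}{J}M^{-J}\le(pM)^{-J}(1-p)^{-\mathcal P}\le(2/3)^Je^{3\mathcal P/M}\le e^{-J/10}.$$
Both bounds are below $1/20$. Lemma 2 completes the proof. ∎

## C A smooth chain

**Lemma 4.** *For all integers $T,J,d_0\ge1$ there is a random function $F\ge0$, with minimum value $0$, such that $F-\frac12\|x\|^2$ is a hidden chain with $J$ secrets and $q=(T+1)e^{-d_0/10}$. It satisfies*
$$\|\nabla^2F\|\lesssim1,\qquad F\lesssim T\|\nabla F\|^2,\qquad F(0)\lesssim T,\qquad\|\nabla F(x)-x\|^2\lesssim T,$$
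*and $F\gtrsim Te^{-2J/T}$ outside $U_J$.*

*Proof.* Let $x=(x_1,\dots,x_{J+T})$ with $x_j\in\mathbb R^{d_0}$. Draw the points $c_j$ independently and uniformly from the sphere of radius $10$. Put
$$s_j=e^{-j/T},\qquad y_j=x_j/s_j,\qquad\ell_j=\|y_j-c_j\|,\qquad\ell_0=0.$$
Let $\Phi(t)=\int_{-\infty}^t\chi(|s|-300)\,ds$, and define
$$p_j=\tfrac12\|y_j\|^2-\Phi(\langle y_j,c_j\rangle)+\Phi(100)-50,$$
$$F=\sum_jF_j,\qquad F_j=s_j^2\Big[p_j+\big(1-\chi(\ell_{j-1}-2)\big)\Phi(\langle y_j,c_j\rangle)\Big].$$

We have $\langle\nabla_{y_j}p_j,y_j-c_j\rangle=\ell_j^2+(1-\Phi')\langle c_j,y_j-c_j\rangle$. If $\Phi'\ne1$, then $\ell_j\ge20$. So this quantity always lies in $[\ell_j^2/2,\,3\ell_j^2/2]$. Since $p_j$ vanishes at $y_j=c_j$, we get $\ell_j^2/4\le p_j\le\ell_j^2$. Thus every $F_j$ is non-negative, and all of them vanish when all $\ell_j=0$.

Each $F_j$ involves two adjacent blocks and has a bounded Hessian. Also, $\|\nabla_{x_j}F-x_j\|\lesssim s_j$ and $\sum_js_j^2\le T$. This proves the first, third and fourth estimates.

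For the second estimate, let $k$ be the first index with $\ell_k>2$, or $k=\infty$ if there is none. For $j\le k$ we have $F_j=s_j^2p_j$, and $F_{j+1}$ is non-decreasing in $\ell_j$. Hence $\|\nabla_{x_j}F\|\ge s_j\ell_j/2$ and $F_j\le4\|\nabla_{x_j}F\|^2$. For $j>k$,
$$F_j\lesssim s_j^2(\ell_j^2+1)\lesssim\|\nabla_{x_j}F\|^2+s_j^2 .$$
Finally, $\sum_{j>k}s_j^2\le Ts_k^2\le T\|\nabla_{x_k}F\|^2$.

Take $\xi_j=c_j$ and $U_j=\{\ell_j\le3\}$ for $j<J$. Take $\xi_J=(c_J,\dots,c_{J+T})$ and $U_J=\bigcup_{j\ge J}\{\ell_j\le3\}$. The value of $q$ follows from (3). On $V_j$, each $F_i$ with $i>j$ equals $\frac12\|x_i\|^2$ plus a known constant. Making this substitution everywhere defines $\phi_j$ for $j<J$. Outside $U_J$ we have $F\ge\sum_{j\ge J}s_j^2\gtrsim Te^{-2J/T}$. ∎

## D An exponentially long valley

**Lemma 5.** *For every $\theta\in(0,1/8]$ there are constants $A,\bar\lambda\ge1$ with the following property. For all integers $T\ge A$, $d_0\ge1$ and all $a\in[T^{-2},T^{-1}]$, there is a random function $h=Q+\phi\ge0$ in dimension $O(d_0\ln^2T)$ such that:*

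1. *$\phi$ is a hidden chain with $J=\lfloor T/2\rfloor$ and $q=(T+1)e^{-d_0/10}$, and $h\ge1/2$ outside $U_J$;*
2. *$h$ is $(Aa,\bar\lambda)$-smooth, and $\|\nabla h\|^2\ge h/(AT^2)$;*
3. *$Q\ge0$ is deterministic and $a$-smooth, and $\|\nabla Q\|^2\ge Q/(AT^2)$;*
4. *$h(0)\le42$, and $h$ vanishes at a single point $u^\star$, which satisfies $\bar\lambda\|u^\star\|\le(1+2\theta)\ln(1/a)+A$.*

The construction has a parameter $\lambda\ge1$, which is fixed at the end of the proof. Hidden constants may depend on $\theta$, but not on $\lambda$, $T$, $a$ or $d_0$. We take $T$ large in terms of $\theta$ and $\lambda$.

### D.1 Construction

Put $W=\ln T$, $\langle u\rangle=\sqrt{1+\|u\|^2}$ and $\psi(s)=\int_0^s\chi(u-4)\,du$. Thus $\psi'=1$ on $[0,4]$, and $0\le\psi\le5$ on $[0,\infty)$.

Let $\omega$ decrease from $1$ to $0$, with $\omega'(s)$ proportional to $-e^{-\langle s\rangle}\chi(|s|-W)$. Then $\omega'(s)=0$ for $|s|\ge W+1$, and
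$$|\omega''(s)|+\min\{\omega(s),1-\omega(s)\}\lesssim e^{-|s|}\lesssim|\omega'(s)|+1/T.\tag{4}$$

Define $G(\ell)=(1-\ell^2/1600)_+^3$ and
$$\Pi(\ell,\ell')=2-\chi(\ell-2)G(\ell')-\chi(\ell'-2)G(\ell).$$
On $[0,\infty)^2$, the function $\Pi$ is non-decreasing in each argument. It vanishes at $(0,0)$ and equals $2$ when both arguments are at least $3$. Put $H=\lceil11W^2/\Pi(2,2)\rceil$.

A point is $u=(t,x,z,y)$. Here $t,z\in\mathbb R$ and $y\in\mathbb R^{\lceil W\rceil d_0}$, while $x=(x_0,\dots,x_{H+2})$ consists of *slots* in $\mathbb R^{d_0}$.

**The valley.** Draw $c_1,\dots,c_T$ independently and uniformly from the sphere of radius $10$. Put
$$\ell_j=\|x_{j\bmod(H+3)}-c_j\|\quad(1\le j\le T),\qquad\ell_j=0\quad(j\le0).$$
Let $D(x)$ be the squared distance from $x$ to $\mathcal B=\{x:\max_i\|x_i\|\le10\}$. Let $\tau(t)=\int_0^t\chi(s-T+1)\,ds$, which equals $t$ for $t\le T-1$ and is constant for $t\ge T$. Define
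$$S=D+\sum_{j\le T}\chi(j-\tau)\,\chi(\tau-H-j)\,\Pi(\ell_{j-1},\ell_j),\qquad r=\sqrt{1+S},\qquad\Omega=\omega(r-2W).$$
In this sum, the indices of weight $1$ form an interval containing at least $H$ integers. At most two other indices have positive weight. Distinct points $c_j$ appearing with positive weight belong to distinct slots.

**The well.** Let
$$\Theta_0(s)=\big(1+e^{B-s}/\lambda\big)^{-\lambda},$$
where $B$ is determined by $\Theta_0(1)=a$. For large $T$,
$$2\le B\le1+\ln\lambda+\lambda^{-1}\ln(1/a)\le3W.\tag{5}$$
Put $\zeta(z)=-\ln(e^{-\langle\theta z\rangle}+1/T)$. Then $0\le\zeta\le W$, $\zeta(0)\le1$, $|\zeta'|\le\theta$ and $|\zeta''|\lesssim1$. Draw an independent uniform unit vector $v$, and define
$$y^\circ(z)=(B+\zeta(z)+2)\,v,\qquad s=\langle y-y^\circ(z)\rangle,$$
$$\Theta=1-a-\big(1-\Theta_0(s)\big)\,\chi\big(s-B-\zeta(z)\big).$$
Note that $\|y^\circ(z)\|\le5W$.

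**The function.** Set
$$b=1+4\int_{-\infty}^{t/T}\chi(|p|-2)\,dp+\big(1-\chi(t/T-1)\big)\big(5-\psi(s/T)\big),$$
$$P=31+\psi\big(\langle t\rangle/T\big)+\psi\big(\sqrt{1+D}/T\big)+\omega(\theta z)-\Omega\,b,$$
$$Q=\frac{t^2+\|x\|^2+z^2+(\|y\|-T)_+^2}{100T^2},\qquad\phi=\Theta P,\qquad h=Q+\phi.$$
We have $1\le b\le30$, $1\le P\le42$ and $0\le\Theta\le1$. Property 3 is immediate. The only zero of $h$ is $u^\star=(0,0,0,y^\circ(0))$, and $\|u^\star\|\le B+3$.

### D.2 The wall of the valley

The *wall* is the set where $|r-2W|\le W+1$. Outside it, $\Omega$ is locally constant. On it, $W^2/2\le S\le10W^2$ and $\|x\|\lesssim W$.

**Lemma 6.** *At every point of the wall, there is a unit direction in the variable $x$ along which $D$ does not increase and $S$ decreases at rate $\gtrsim1$.*

*Proof.* If $D\ge1$, move $x$ toward its projection onto $\mathcal B$. Then $D$ decreases at rate $2\sqrt D$, and no $\ell_j$ increases.

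Let $D<1$. Then all $\ell_j\le21$, so $-G'(\ell_j)\gtrsim\ell_j$. Moving a slot toward its point $c_j$ does not increase $D$. Consider the distances $\ell_j$ that occur in the terms of weight $1$. They cannot all exceed $2$, since then $S\ge H\,\Pi(2,2)\ge11W^2$.

If some of them exceed $2$, then one term of weight $1$ has arguments $\ell\le2<\ell'$. Move the slot of $\ell'$ toward its point. Then $S$ decreases at rate at least $-G'(\ell')\gtrsim1$.

If none exceeds $2$, then the sum of their squares is $\gtrsim S-5\ge1$. Move all their slots toward their points, with speeds proportional to $\ell_j$. Then $S$ decreases at rate $\gtrsim(\sum_j\ell_j^2)^{1/2}\gtrsim1$. ∎

As a function of $x$, each $\Pi(\ell_{j-1},\ell_j)$ is non-negative with a bounded Hessian. Its squared gradient is therefore at most a constant times its value. Each slot enters at most two terms of positive weight, and at most two weights vary with $t$ at a time. It follows that
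$$\|\nabla_xS\|^2\lesssim S,\qquad|\partial_tS|\lesssim1,\qquad\|\nabla^2S\|\lesssim1.$$
Hence $\|\nabla r\|\lesssim1$ and $|\partial_tr|+\|\nabla^2r\|\lesssim1/r$. On the wall, Lemma 6 gives $1/r\lesssim\|\nabla_xr\|$.

Put $\nu=\|\nabla_x\Omega\|$. By (4) and these estimates, the first two derivatives of $\Omega$ are $O(\nu+1/T)$. Those of $b$ and of the two $\psi$-terms in $P$ are $O(1/T)$. Thus
$$\|\nabla P\|+\|\nabla^2P\|\lesssim\nu+|\omega'(\theta z)|+1/T\lesssim1.\tag{6}$$

Write $\Gamma=\|\nabla h\|$ and $\sigma=\|\nabla_y\Theta\|$. Moving $y$ toward $y^\circ(z)$ increases none of $\Theta$, $P$, $Q$. Therefore
$$\Gamma\ge P\sigma\quad\text{everywhere.}\tag{7}$$

We will also use the logarithmic derivative $\gamma=\Theta_0'/\Theta_0=(e^{s-B}+1/\lambda)^{-1}$. It satisfies $\gamma\le\lambda$ and $-\gamma\le\gamma'\le0$. Hence
$$-\Theta_0'\le\Theta_0''\le\gamma\,\Theta_0'.\tag{8}$$

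### D.3 Outside the well

**Lemma 7.** *If $s\ge B$, then $1/T+\|\nabla\phi\|+\|\nabla^2\phi\|\lesssim\Gamma$.*

*Proof.* In this region $\Theta_0\ge1/e$, so $\Theta\ge1/4$. Recall that $\Theta$ does not depend on $(t,x)$. We first show that $\Gamma\gtrsim1/T$.

**1.** Suppose that $D\ge1$. Move $x$ toward its projection onto $\mathcal B$. Then $\Omega$ does not decrease, so $h$ decreases at rate
$$\gtrsim\psi'\big(\sqrt{1+D}/T\big)/T+\sqrt D/T^2\gtrsim1/T.$$

**2.** Suppose that $|t|\ge3T$. Then $\partial_t\Omega=\partial_tb=0$, so $|\partial_th|\ge|\partial_tQ|\gtrsim1/T$.

From now on, assume that $D<1$ and $|t|<3T$. Put $\nu_0=|\omega'(r-2W)|/r$. Since $b|\partial_t\Omega|\lesssim\nu_0$, we can fix a constant $c_0>0$ such that $\nu_0\le c_0/T$ implies $b|\partial_t\Omega|\le0.01/T$.

**3.** Suppose that $\nu_0>c_0/T$. The point is then on the wall. Along the direction of Lemma 6, $P$ decreases at rate $\gtrsim\nu_0$, while $Q$ changes at rate $O(W/T^2)$. Hence $\Gamma\gtrsim1/T$.

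**4.** Suppose that $\nu_0\le c_0/T$. By (4), $\min\{\Omega,1-\Omega\}\lesssim W/T$. Moreover,
$$\big|\,T\partial_tP-t/\langle t\rangle+\Omega\,T\partial_tb\,\big|\le0.01 .$$
Here $0\le T\partial_tb\lesssim1$, and $T\partial_tb\ge4$ for $|t|\le2T$. Since $T|\partial_tQ|\le0.06$, the bound $|T\partial_tP|\ge1/2$ implies $\Gamma\gtrsim1/T$. There are three subcases.

- If $\Omega$ is close to $0$, then $|t|\ge1$, because $|t|<1$ would give $S\le3$ and $\Omega=1$. Hence $|T\partial_tP|\ge1/2$.
- If $\Omega$ is close to $1$ and $t\le2T$, then $T\partial_tP\le-1/2$.
- If $\Omega$ is close to $1$ and $t>2T$, move $y$ toward $y^\circ(z)$. Then $h$ decreases at rate $\gtrsim\psi'(s/T)/T+(\|y\|-T)_+/T^2\gtrsim1/T$.

This proves $\Gamma\gtrsim1/T$. By (7), $\Gamma\ge\sigma$. On the wall,
$$\nabla_xh=-\Theta b\,\nabla_x\Omega+O(1/T),$$
so $\nu\lesssim\Gamma$. Wherever $\omega'(\theta z)\ne0$, we have $|z|\lesssim W$ and
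$$\partial_zh=\theta\,\Theta\,\omega'(\theta z)+O(\sigma+1/T),$$
so $|\omega'(\theta z)|\lesssim\Gamma$. Here we used $\|\nabla\Theta\|\lesssim\sigma$, which follows from $\|\nabla_ys\|\ge1/2$ and $|\partial\Theta/\partial\zeta|\le\partial\Theta/\partial s$.

In view of (6), it remains to bound $\nabla^2\Theta$. For $s\ge B$ we have
$$1-\Theta_0\le e^{B-s},\qquad|\Theta_0''|\le\Theta_0'\asymp e^{B-s}.$$
Hence $\|\nabla^2\Theta\|\lesssim e^{B-s}$. If $s\le B+\zeta$, this is $O(\sigma)$. Otherwise it is $O(e^{-\zeta})$, and $e^{-\zeta}\lesssim|\omega'(\theta z)|+1/T$ by (4). In both cases it is $O(\Gamma)$. ∎

### D.4 Inside the well

**Lemma 8.** *If $s\le B$, then $\|\nabla\phi\|\lesssim\Gamma$, $\phi\lesssim\Gamma^2/a$, and*
$$\|\nabla^2\phi\|\le\big((1+\theta)\lambda+O(1)\big)\Gamma+O(\lambda e^\lambda a).$$

*Proof.* In this region $\Theta=\Theta_0(s)-a$ and $\gamma\ge1/2$. Put $g=\|\nabla_ys\|=\sqrt{1-s^{-2}}$, so that $\sigma=\Theta_0'g$. We have $\|\nabla s\|^2\le(1+\theta^2)g^2$ and $\|\nabla^2s\|\lesssim1$.

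We claim that $\Theta\lesssim\Theta_0'g^2$. For $s\ge2$, this follows from $\Theta\le\Theta_0\le2\Theta_0'$. For $s\le2$, the lower bound in (8) gives $\Theta\le e(s-1)\Theta_0'(s)$, and $s-1\lesssim g^2$.

Since $\Theta_0'\ge a/2$, the claim yields
$$\Theta+\|\nabla\Theta\|\lesssim\sigma,\qquad\Theta\lesssim\sigma^2/a.\tag{9}$$
Together with (6) and (7), this proves the first two statements.

By (8), $\|\nabla^2\Theta\|\le(1+\theta)\lambda\sigma+O(\Theta_0')$. For $s\ge2$ we have $\Theta_0'\lesssim\sigma$. For $s\le2$ we have $\Theta_0'\le\lambda e^\lambda a$. Finally, $\|\nabla^2\phi\|\le P\|\nabla^2\Theta\|+O(\sigma)$ by (6) and (9). Applying (7) completes the proof. ∎

### D.5 Proof of Lemma 5

**Properties 2 and 4.** By Lemmas 7 and 8, everywhere we have $\phi\lesssim T^2\Gamma^2$ and $\|\nabla Q\|\le\Gamma+\|\nabla\phi\|\lesssim\Gamma$. Since $Q=25T^2\|\nabla Q\|^2$, it follows that $h\lesssim T^2\Gamma^2$.

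The same lemmas give a constant $A_0\ge1$, independent of $\lambda$, such that
$$\|\nabla^2h\|\le\big((1+\theta)\lambda+A_0\big)\Gamma+A_0\lambda e^\lambda a.$$
Choose $\lambda=A_0/\theta$ and $\bar\lambda=(1+2\theta)\lambda$. This proves property 2. Property 4 follows from $\|u^\star\|\le B+3$ and (5).

**Property 1.** For $j<J$, take $\xi_j=c_j$ and $U_j=\{\ell_j\le3\}$. Take $\xi_J=(c_J,\dots,c_T,v)$ and
$$U_J=\bigcup_{j=J}^T\{\ell_j\le3\}\ \cup\ \big\{\|y-y^\circ(z)\|\le B+\zeta(z)+1\big\}.$$
By (3) and $\|y^\circ(z)\|\le5W$, each set in this union contains a fixed point with probability at most $e^{-d_0/10}$. Outside $U_J$ we have $\Theta=1-a$, so $h\ge1/2$.

For $j<J$, obtain $\phi_j$ from $\phi$ by three changes: replace $\ell_i$ by $+\infty$ for $i>j$, replace $\Theta$ by $1-a$, and delete the last term of $b$. The result depends only on $c_1,\dots,c_j$, and its values and first two derivatives are bounded.

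None of the changes has any effect on $V_j$. There, $\Pi(\ell_{i-1},\ell_i)=2$ for all $i>j$, and $\Theta=1-a$. The deleted term vanishes for $t\le T$. For $t>T$, all indices of weight $1$ exceed $J$, so $S\ge2H$ and the deleted term is multiplied by $\Omega=0$. ∎

## E Proofs of the lower bounds

Replacing $h(u)$ by $\alpha h(\beta u)$ multiplies values by $\alpha$, the constants $L_0$ and $\mu$ by $\alpha\beta^2$, and $L_1$ by $\beta$. It divides distances by $\beta$.

In each application of Lemma 3, we choose $d_0$ so that $(\mathcal N+1)Jq\le1/5$. The algorithm then succeeds with probability at most $1/4$ on the random instance, and hence on some fixed instance. Below, $c',c''$ denote sufficiently small constants.

*Proof of Theorem 2.* It suffices to treat the two terms separately.

**The logarithmic term.** Use Lemma 4 with
$$T=\lfloor c''\kappa\rfloor,\qquad J=\big\lfloor\tfrac T4\ln(\delta_0/\varepsilon)\big\rfloor,\qquad\alpha=c'\delta_0/T,\qquad\alpha\beta^2=c'L_0.$$
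The rescaled function is $L_0$-smooth and $\mu$-PŁ, with initial gap at most $\delta_0$. Outside $U_J$ it is $\gtrsim\sqrt{\delta_0\varepsilon}$, and so it exceeds $\varepsilon$. Lemma 3 gives a lower bound of $J/10\gtrsim\kappa\ln(\delta_0/\varepsilon)$ passes.

**The term $\rho$.** We may assume that $\rho/\kappa$ exceeds a large constant, since otherwise the first bound suffices. Use Lemma 5 with $\theta=1/8$ and
$$\alpha=\frac{\delta_0}{42},\qquad\beta=\frac{L_1}{\bar\lambda},\qquad T=\lfloor c'\rho\rfloor,\qquad a=\frac{L_0}{A\alpha\beta^2}.\tag{10}$$
Then $\alpha\beta^2\asymp\mu\rho^2$, so $\alpha\beta^2/(AT^2)\ge4\mu$ for small $c'$. Also $a\asymp\kappa/\rho^2$, which lies in $[T^{-2},T^{-1}]$ because $\kappa$ and $\rho/\kappa$ are large.

The rescaled function is $(L_0,L_1)$-smooth, has initial gap at most $\delta_0$, and is at least $\delta_0/84$ outside $U_J$. Lemma 3 gives a lower bound of $J/10\gtrsim\rho$ passes. ∎

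*Proof of Theorem 3.* Choose $\delta_0$ so that $\rho=c''\sqrt\kappa\,e^{(1/2-\theta)L_1R}$, and use (10) with the given $\theta$. Then $1/a\asymp(c'')^2e^{(1-2\theta)L_1R}$. By property 4, the unique minimizer $x^\star$ satisfies
$$L_1\|x^\star\|\le(1+2\theta)\big((1-2\theta)L_1R+2\ln c''\big)+O_\theta(1)\le L_1R$$
for small $c''$.

The condition $L_1R\ge2\ln\kappa$ gives $\rho\ge c''\kappa^{5/4}$. Hence $\rho/\kappa$ is large when $\kappa$ is large, as (10) requires. Also, $\delta_0=(L_0/L_1^2)\rho^2/\kappa>84\varepsilon$. Lemma 3 now gives a lower bound of order $\rho$.

Finally, $\ln T\lesssim L_1R$ and $\mathcal N\le MNKT$. Thus $d_0=O(L_1R+\ln(MNK))$ suffices, which gives the stated dimension. ∎

*Proofs of Corollaries 2–4.* A pass takes $\lceil M/C\rceil$ rounds, and a round contains at most $C$ participations. This gives Corollary 2.

For Corollary 3, the upper bound follows from (2). For the lower bound, apply Theorem 2 with $\mu=\varepsilon^2/(2c\delta_0)$ and accuracy $c\delta_0$. By the PŁ inequality, a point with $\|\nabla f\|\le\varepsilon$ attains this accuracy.

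Corollary 4 is Theorem 3 with $\theta=1/8$. ∎

## F Generalized smoothness of the clients only

This appendix proves Theorem 4.

### F.1 Upper bound

Run Algorithm 1 with $a_t=L_0+\frac{L_1}M\sum_m\|\nabla f_m(x_t)\|$. Averaging Lemma 1 over the clients shows that (2) still holds.

Applying (2) to a single function $f_m$ gives
$$\|\nabla f_m\|^2\le25\big(L_0+L_1\|\nabla f_m\|\big)(f_m-f_m^\star).$$
Hence $L_1\|\nabla f_m\|\le L_0+50L_1^2(f_m-f_m^\star)$, and so $a_t\le2L_0+50L_1^2(e_t+\Delta^\star)$. Conclude as in Theorem 1, using
$$\Psi(u)=\frac{25}{2\mu}\Big((2L_0+50L_1^2\Delta^\star)\ln u+50L_1^2u\Big).$$

### F.2 Lower bound

Rescale so that $L_1=\delta_0=A$, a large absolute constant. Put $\eta_0=L_0/A$ and $\eta=\eta_0+\Delta^\star$. For large $\kappa$ we have $\eta\ge\mu$.

Suppose that $h_0,h_1\ge0$ satisfy
$$\|\nabla h_i\|+\|\nabla^2h_i\|\lesssim\eta+h_i.\tag{11}$$
Suppose also that $h=(h_0+h_1)/2$ is $\mu$-PŁ, with minimum value $0$ and $h(0)\lesssim1$. Here the hidden constants do not depend on $A$. Give each of the four functions
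$$f_{i,\pm}(u,w)=e^{\pm w}\big(h_i(u)+\eta\big)\mp\eta_0w$$
to a quarter of the clients. This instance has the required properties:

- The Hessian of $f_{i,\pm}$ has norm $\lesssim e^{\pm w}(h_i+\eta)\le\eta_0+|\partial_wf_{i,\pm}|$. So $f_{i,\pm}$ is $(L_0,L_1)$-smooth for large $A$.
- The average is $f=(h+\eta)\cosh w$, so $f^\star=\eta$. Each $f_{i,\pm}$ is at least $\eta_0$, so the heterogeneity is at most $\Delta^\star$.
- We have $\|\nabla f\|^2\ge2\mu h\cosh^2w+\eta^2\sinh^2w\ge2\mu(f-\eta)$, and $f-f^\star\ge h$.

In the notation of Lemma 4, put $F^{(i)}=2\sum_{j\equiv i\ (\mathrm{mod}\ 2)}F_j$. We will build $h_i$ from $F^{(i)}$. Then (∗) holds, with index $j$ owned by the clients that use $h_{j\bmod2}$. The public level rises by at most one per round. By Lemma 2, for large $d_0$, at least $J$ rounds are needed to output a point of $U_J$ with probability $1/2$.

**The logarithmic term.** Take $h_i(x)=F^{(i)}(\sqrt{\eta T}\,x)/T$, with $T=\lfloor c'\eta/\mu\rfloor$ and $J=\lfloor\frac T4\ln(\delta_0/\varepsilon)\rfloor$. Each $h_i$ is non-negative and $O(\eta)$-smooth, which implies (11). By Lemma 4, $h$ is $\mu$-PŁ, $h(0)\lesssim1$, and $h>\varepsilon$ outside $U_J$. Since $\eta\asymp L_0+L_1^2\Delta^\star$, this gives the second term of the theorem.

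**The term $\rho^2$.** Take $J=T=\lfloor c'/\mu\rfloor\asymp\rho^2$. We may assume that $T$ is large, since otherwise the previous bound suffices. Put $E_i(x)=F^{(i)}(\sqrt T x)/T$ and $E=(E_0+E_1)/2$. By Lemma 4,
$$\|\nabla^2E_i\|\lesssim1,\qquad E\lesssim T\|\nabla E\|^2,\qquad\|\nabla E-x\|\lesssim1,\qquad1+E\asymp1+\|x\|^2.$$
Moreover, $E\ge c_1$ outside $U_J$, for a constant $c_1>0$.

Take the well $\Theta$ of Appendix D with $\lambda=1$, $\zeta\equiv0$ and $a=1/T$. Add $v$ to the secret $\xi_J$, and add the ball $\{\|y-y^\circ\|\le B+1\}$ to $U_J$. Define
$$P_i=E_i+6-\chi(2E/c_1-1)\big(5-\psi(s/\sqrt T)\big),$$
$$Q=\frac{\|x\|^2+(\|y\|-\sqrt T)_+^2}{T},\qquad h_i=\Theta P_i+Q.$$
Outside $U_J$ we have $h_i=(1-a)(E_i+6)+Q$. Hence (∗) holds, and $h>\varepsilon$ there. Also, $h(0)\lesssim1$ and $h(0,y^\circ)=0$.

We have $P_i\ge1+E_i$. The first two derivatives of $P_i$ are $O(P_i)$, and those of $\Theta$ are $O(\Theta+a)$. Since $aP_i\lesssim Q+1/T$ and $1/T\lesssim\eta$, inequality (11) follows.

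It remains to show that $h\lesssim T\Gamma^2$, where $\Gamma=\|\nabla h\|$. Put $P=(P_0+P_1)/2$. Moving $y$ toward $y^\circ$ shows that
$$\Gamma\ge P\sigma,\qquad\Gamma\gtrsim(\|y\|-\sqrt T)_+/T.$$
The second bound controls the $y$-term of $Q$. For the other terms there are three cases.

- If $s\le B$, then (9) gives $\Theta P\lesssim T\Gamma^2$ and $\|\nabla(\Theta P)\|\lesssim\Gamma$. Hence also $Q\lesssim T\|\nabla Q\|^2\lesssim T\Gamma^2$.
- If $s>B$ and $E\ge c_1/2$, then $\nabla_xh=k\nabla E+2x/T$ for a scalar $k\ge1/4$. The second summand is negligible, because $\|\nabla E\|\gtrsim T^{-1/2}$ and $\|x\|\lesssim1+\|\nabla E\|$. Thus $T\Gamma^2\gtrsim1+E\gtrsim\Theta P+\|x\|^2/T$.
- If $s>B$ and $E<c_1/2$, then $\Theta P+\|x\|^2/T\lesssim1$. Moving $y$ toward $y^\circ$ gives $\Gamma\gtrsim\psi'(s/\sqrt T)/\sqrt T+(\|y\|-\sqrt T)_+/T\gtrsim T^{-1/2}$.

Therefore $h$ is $\mu$-PŁ for small $c'$, and $J\gtrsim\rho^2=L_1^2\delta_0/\mu$ rounds are necessary. ∎
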